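# Computing the Entropy of a Band Matrix from Its Diagonal Blocks: A Sharp Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Hermitian, positive semidefinite, block tridiagonal matrices, we prove a reverse form of strong subadditivity of the von Neumann entropy, with the best constant for every length of the overlap. Consequently, the entropy of a density matrix of half-bandwidth $b$ can be computed from diagonal blocks of order less than $2\ell b$ with an error of at most $(\log 2)\,\ell^{-3}$, whatever its size and spectrum. For matrices of order larger than $\ell b$, no sum of arbitrary functions of the same blocks improves on our worst-case error by more than a factor $2(1+1/\ell)$. We also find the exact maximum of the conditional mutual information of fermionic Gaussian chains with nearest-neighbour covariances.

## 1. Introduction

The von Neumann entropy of a reduced density matrix quantifies the entanglement of a pure state. In applications, this matrix is often too large to be diagonalized. Wihler, Bessire and Stefanov [1] therefore replaced the function $\mathcal L(x)=x\log x$, with $\mathcal L(0)=0$, by a truncated Chebyshev series, and estimated the resulting trace by sampling. On $[0,1]$, the Chebyshev coefficients are
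$$a_n=\frac{(-1)^n}{n(n^2-1)},\qquad n\ge2. \tag{1}$$
For an $m\times m$ matrix with spectrum in $[0,\gamma]$, they showed that truncation at degree $n$ causes an error of at most $m\gamma/(2n(n+1))$.

Both test matrices in [1] are banded. One is a tridiagonal stiffness matrix, and the other is a density matrix with 37 diagonals and almost $10^8$ rows. This suggests a question: *how much of the entropy of a band matrix can be missed by looking only at its small diagonal blocks?* We answer it with a sharp inequality. The best constant is a sum of the coefficients (1), and the worst case is a version of the stiffness matrix with free ends.

### Entropy of overlapping blocks

The entropy of a Hermitian, positive semidefinite matrix $A\in\mathbb C^{m\times m}$ is $\mathfrak E(A)=-\operatorname{tr}\mathcal L(A)$. We write $A_V$ for the principal submatrix on an index set $V$. For a partition of the indices into $X,Y,Z$, define the *defect*
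$$\Delta(A)=\mathfrak E(A_{X\cup Y})+\mathfrak E(A_{Y\cup Z})-\mathfrak E(A_Y)-\mathfrak E(A). \tag{2}$$
This is the error made in assembling $\mathfrak E(A)$ from two blocks that overlap in $Y$. Strong subadditivity, in the form studied by Audenaert, Hiai and Petz [2], states that $\Delta(A)\ge0$. We need a bound in the opposite direction.

Cortinovis, Kressner and Massei [3] compute functions of band matrices from overlapping diagonal blocks. A related approach is probing [4], which Benzi, Rinelli and Simunec [5] analysed for the entropy. The a priori bounds in these works rest on polynomial approximation. Without a spectral gap at zero, they are of order $m\gamma/n^2$, where $n$ is the range of the method in units of the bandwidth. For a density matrix, the factor $m\gamma$ can be as large as $m$.

The defect also appears in many-body physics, as the conditional mutual information of a fermionic Gaussian state. For particular translation-invariant matrices, Newsom and Levin [6] and Negari, Zou and Hsieh [7] showed that it decays only algebraically with the length of $Y$. Negari et al. [8] proved an upper bound of first order in the inverse distance, for fixed finite $X,Z$ and exponentially decaying correlations. We know of no earlier sharp upper bound that decays with the overlap.

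### A sharp bound and a local algorithm

A *layering* of $A$ is a partition of its indices into consecutively numbered sets $I_k$ such that the blocks $A_{jk}$ vanish for $|j-k|\ge2$. The layers may have any sizes. If $A$ has half-bandwidth $b$, then groups of $b$ consecutive indices form a layering. Fix an integer $\ell\ge1$ and put
$$\kappa_\ell=8\sum_{p\text{ odd}}a_{2p\ell}=\frac4\ell\sum_{p\text{ odd}}\frac1{p(4p^2\ell^2-1)},\qquad 
w_k=\begin{cases}2^{-1/2}&\text{if }\ell\text{ divides }k,\\ 1&\text{otherwise.}\end{cases} \tag{3}$$
The sums run over $p=1,3,5,\dots$. The sequence $\ell^3\kappa_\ell$ decreases from $2\log2=1.386\ldots$ to $7\zeta(3)/8=1.051\ldots$.

Suppose that $Y$ consists of the layers $I_1,\dots,I_{\ell-1}$, and that $X$ and $Z$ consist of the layers before and after them. Our main result, Theorem 3.3, is
$$\Delta(A)\le2\kappa_\ell\sum_{k=1}^{\ell}w_{k-1}w_k\,\|A_{k-1,k}\|_1\le\kappa_\ell\sum_{k=0}^{\ell}w_k^2\operatorname{tr}A_{kk}, \tag{4}$$
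where $\|\cdot\|_1$ is the trace norm. For every $\ell$, there is a matrix with positive defect for which both inequalities are equalities. The proof has two ingredients:

* The defect is expressed through the singular values of a transfer matrix. For a suitable boundary condition this expression is exact, and the transfer matrix factors into $\ell$ one-step matrices.
* Each singular value of a one-step matrix is bounded in terms of the corresponding singular value of an off-diagonal block. Keeping track of all singular values removes the dimension from the estimate.

The first ingredient follows the ideas of Liverani and Wojtkowski on monotone symplectic matrices [9, 10]. The second is a min–max version of the decay estimates of Combes and Thomas [11] and of Demko, Moss and Smith [12]. We prove the forms that we need.

Section 2 reduces the defect to transfer matrices, and Section 3 proves (4). Section 4 contains the resulting algorithm, a lower bound for all additive local rules, and an extension to grids and planar graphs. Examples follow in Section 5, and conclusions in Section 6.

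We write $|x|$ for the Euclidean norm and $M[x]=x^*Mx$ for a quadratic form. The singular values of $Q$ are $s_1(Q)\ge s_2(Q)\ge\dots$, continued by zeros, and $\|Q\|_r=(\sum_js_j(Q)^r)^{1/r}$. An empty matrix has entropy $0$ and determinant $1$. An empty layer can be filled with a zero row and column, which changes no entropy.

## 2. Determinants and Transfer Matrices

Fix a partition $X,Y,Z$. For a positive definite matrix $G$, let
$$\delta(G)=\log\frac{\det G_{X\cup Y}\,\det G_{Y\cup Z}}{\det G_Y\,\det G}.$$
Note that $\delta(DGD)=\delta(G)$ for every positive diagonal matrix $D$. We start from a standard integral representation.

**Proposition 2.1.** *If $A$ is positive semidefinite, then $\Delta(A)=\int_0^\infty\delta(A+tI)\,dt$.*

*Proof.* For $x\ge0$ and $T\to\infty$,
$$\int_0^T\log(x+t)\,dt=-\mathcal L(x)+x(1+\log T)+T\log T-T+o(1).$$
Sum this over the eigenvalues of the four matrices in (2), with the signs given there. The signed sums of their orders and of their traces vanish, so the terms that are affine in $x$ cancel. ∎

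In particular, $\Delta(cA)=c\,\Delta(A)$ for $c>0$.

Now consider positive definite matrices
$$M=\begin{pmatrix}P&Q\\Q^*&R\end{pmatrix}\quad\text{and}\quad W,$$
where $W$ has the size of $R$. For given $u$, the function $v\mapsto M[u,v]+W[v]$ has the unique minimizer $v=Ku$ and the minimum value $W'[u]$, where
$$K=-(R+W)^{-1}Q^*,\qquad W'=P-Q(R+W)^{-1}Q^*. \tag{5}$$
The matrix $W'$ is positive definite. We define the *transfer matrix*
$$F(M,W)=W^{1/2}K\,W'^{-1/2}.$$
Its squared singular values are the eigenvalues of the form $W[Ku]$ relative to the form $W'[u]$. They are therefore invariant under separate linear changes of the variables $u$ and $v$.

**Lemma 2.2.** *Let $G$ be positive definite, and let $S$ be the Schur complement of $G_Y$ in $G$, partitioned according to $X$ and $Z$. Write the singular values of $S_{XX}^{-1/2}S_{XZ}S_{ZZ}^{-1/2}$ as*
$$\rho_j=\frac{2z_j}{1+z_j^2},\qquad 0\le z_j<1.$$
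*Then*
$$\delta(G)=-\sum_j\log(1-\rho_j^2)=4\sum_{p\text{ odd}}\frac1p\sum_jz_j^{2p}. \tag{6}$$
*Moreover, there is a positive definite $W$ such that $F(S,W)$ has the singular values $z_j$.*

*Proof.* Since $S$ is positive definite, $\rho_j<1$. Schur's determinant formula gives
$$\delta(G)=\log\frac{\det S_{XX}\det S_{ZZ}}{\det S}=-\sum_j\log(1-\rho_j^2)=2\sum_j\log\frac{1+z_j^2}{1-z_j^2},$$
and expanding the logarithm proves (6).

After changing the variables $u$ and $v$, we may assume that $S_{XX}$ and $S_{ZZ}$ are identity matrices and that $S_{XZ}=-\operatorname{diag}(\rho_j)$, a possibly rectangular diagonal matrix. Choose $W=\operatorname{diag}(\omega_j)$ with $\omega_j=(1-z_j^2)/(1+z_j^2)$. We have
$$\frac{\rho_j}{1+\omega_j}=z_j,\qquad 1-\rho_jz_j=\omega_j.$$
Hence (5) gives $K=\operatorname{diag}(z_j)$ and $W'=\operatorname{diag}(\omega_j)$, so that $F(S,W)=\operatorname{diag}(z_j)$. ∎

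## 3. The Sharp Inequality

We first split a layered matrix into contributions from pairs of adjacent layers.

**Lemma 3.1.** *Let $B$ be positive definite with layering $I_0,\dots,I_\ell$. There are positive semidefinite matrices $C_k$, with off-diagonal blocks $B_{k-1,k}$, such that $B[x]=\sum_{k=1}^\ell C_k[x_{k-1},x_k]$. Furthermore,*
$$2\sum_{k=1}^\ell\|B_{k-1,k}\|_1\le\operatorname{tr}B.$$

*Proof.* In the Cholesky factorization $B=H^*H$, the factor $H$ is upper block bidiagonal. Thus
$$B[x]=\sum_{k=1}^\ell|H_{k-1,k-1}x_{k-1}+H_{k-1,k}x_k|^2+|H_{\ell\ell}x_\ell|^2.$$
Let the $k$th summand define $C_k$, and include the last term in $C_\ell$. Since $B_{k-1,k}=H_{k-1,k-1}^*H_{k-1,k}$, we have
$$2\|B_{k-1,k}\|_1\le\|H_{k-1,k-1}\|_2^2+\|H_{k-1,k}\|_2^2.$$
The right-hand sides add up to at most $\|H\|_2^2=\operatorname{tr}B$. ∎

For $y>0$, define $\varphi(y)=e^{-\theta}$, where $\theta>0$ and $\cosh\theta=1+y$. Equivalently, $\varphi(y)$ is the root $z\in(0,1)$ of $(1-z)^2=2yz$. We set $\varphi(\infty)=0$ and read $t/0$ as $\infty$ for $t>0$.

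**Lemma 3.2.** *Let $t>0$, and suppose that $M-\frac t2I$ is positive semidefinite, where $M$ is partitioned as in Section 2. Then, for every positive definite $W$ and every $j$,*
$$s_j(F(M,W))\le\varphi\Big(\frac t{2s_j(Q)}\Big).$$

*Proof.* Let $v=Ku$ and $c=u^*Qv$. From $Q^*u+(R+W)v=0$ we see that $c$ is real and that
$$W[v]=-R[v]-c,\qquad W'[u]=P[u]+c.$$
For $0<z<1$, this gives the identity
$$z^2W'[u]-W[v]=M[zu,v]+(1-z)^2c. \tag{7}$$
By assumption, $M[zu,v]\ge\frac t2(z^2|u|^2+|v|^2)\ge tz|u||v|$.

Put $q=s_j(Q)$. On a subspace of codimension at most $j-1$ we have $|Q^*u|\le q|u|$. For $u$ in this subspace, (7) implies
$$z^2W'[u]-W[Ku]\ge\big(tz-q(1-z)^2\big)|u||v|.$$
If $q>0$, the right-hand side vanishes for $z=\varphi(t/(2q))$. If $q=0$, it is nonnegative for every $z\in(0,1)$. In either case, the min–max principle proves the claim. ∎

The extremal matrix is the following. Let $D=\operatorname{diag}(w_0,\dots,w_\ell)$, and define $N_\ell$ by
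$$(DN_\ell D)[x]=\frac12\sum_{k=1}^\ell|x_k-x_{k-1}|^2.$$
Thus $N_\ell$ is positive semidefinite and tridiagonal, with unit diagonal and off-diagonal entries $-1/(2w_{k-1}w_k)$. It is the stiffness matrix of linear finite elements with free ends, scaled to have unit diagonal.

**Theorem 3.3.** *Let $A$ be Hermitian and positive semidefinite, with a layering that includes layers $I_0,\dots,I_\ell$. Let*
$$X=\bigcup_{k\le0}I_k,\qquad Y=\bigcup_{0<k<\ell}I_k,\qquad Z=\bigcup_{k\ge\ell}I_k.$$
*Then*
$$0\le\Delta(A)\le2\kappa_\ell\sum_{k=1}^{\ell}w_{k-1}w_k\,\|A_{k-1,k}\|_1\le\kappa_\ell\sum_{k=0}^{\ell}w_k^2\operatorname{tr}A_{kk}. \tag{8}$$
*For $A=N_\ell$, with one index per layer, the last three expressions all equal $\ell\kappa_\ell$.*

*Proof.* Nonnegativity follows from Proposition 2.1 and (6). For the other two inequalities, we may assume that $A$ is positive definite, by considering $A+\varepsilon I$ and letting $\varepsilon\to0$.

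*Step 1: reductions.* Let $D$ act as multiplication by $w_k$ on the layer $I_k$. The last inequality in (8) is Lemma 3.1, applied to the principal submatrix of $DAD$ on $I_0\cup\dots\cup I_\ell$.

For the middle inequality, we merge all layers of $X$ into $I_0$ and all layers of $Z$ into $I_\ell$. This only adds zero rows or columns to the off-diagonal blocks. We may therefore assume that $X=I_0$ and $Z=I_\ell$. Put
$$B=DAD,\qquad q_{kj}=s_j(B_{k-1,k})=w_{k-1}w_k\,s_j(A_{k-1,k}).$$

*Step 2: factorization.* Fix $t>0$ and let $G=D(A+tI)D=B+tD^2$. With $C_k$ from Lemma 3.1, the choice of the weights gives
$$G[x]=\sum_{k=1}^\ell M_k[x_{k-1},x_k],\qquad M_k=C_k+\tfrac t2I.$$
Take $S$, $z_j$ and $W$ from Lemma 2.2, and set $W_\ell=W$. For $k=\ell,\dots,1$, let $K_k$ and $W_{k-1}$ be the matrices (5) belonging to $(M_k,W_k)$, and let $F_k=F(M_k,W_k)$.

We minimize $G[x]+W[x_\ell]$, for fixed $x_0$, in two ways. Eliminating $x_\ell,\dots,x_1$ in turn gives the minimum value $W_0[x_0]$, and the minimizer satisfies $x_\ell=K_\ell\cdots K_1x_0$. Eliminating $x_1,\dots,x_{\ell-1}$ first leaves the function $S[x_0,x_\ell]+W[x_\ell]$, which is the one that defines $F(S,W)$. The minimizer is unique, and hence
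$$F(S,W)=W_\ell^{1/2}K_\ell\cdots K_1W_0^{-1/2}=F_\ell\cdots F_1.$$

*Step 3: an estimate for each $t$.* Let $p\ge1$. Hölder's inequality for Schatten norms [13], the arithmetic–geometric mean inequality, and Lemma 3.2 yield
$$\sum_jz_j^{2p}=\|F_\ell\cdots F_1\|_{2p}^{2p}\le\prod_{k=1}^\ell\|F_k\|_{2p\ell}^{2p}\le\frac1\ell\sum_{k=1}^\ell\|F_k\|_{2p\ell}^{2p\ell}\le\frac1\ell\sum_{k,j}\varphi\Big(\frac t{2q_{kj}}\Big)^{2p\ell}.$$
We insert this into (6) and use $\delta(G)=\delta(A+tI)$. The result is
$$\delta(A+tI)\le\frac1\ell\sum_{k,j}\psi\Big(\frac t{2q_{kj}}\Big),\qquad\text{where }\ \psi(y)=4\sum_{p\text{ odd}}\frac{\varphi(y)^{2p\ell}}p. \tag{9}$$

*Step 4: integration.* For $n\ge2$,
$$\int_0^\infty\varphi(y)^n\,dy=\int_0^\infty e^{-n\theta}\sinh\theta\,d\theta=\frac1{n^2-1}.$$
By monotone convergence and (3), $\int_0^\infty\psi(y)\,dy=\ell\kappa_\ell$. Integrating (9) and using Proposition 2.1, we obtain $\Delta(A)\le2\kappa_\ell\sum_{k,j}q_{kj}$. This is the middle inequality in (8).

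*Step 5: equality.* Let $A=N_\ell$. The last two expressions in (8) equal $\ell\kappa_\ell$ by inspection. To compute the defect, let $\cosh\theta=1+t$. The minimizer of $G[x]$ with $x_0=1$ and $x_\ell=0$ satisfies $x_{k-1}+x_{k+1}=2x_k\cosh\theta$ for $0<k<\ell$. It is therefore $x_k=\sinh((\ell-k)\theta)/\sinh(\ell\theta)$. Evaluating the first and last entries of $Gx$, and using symmetry, we find
$$S=\frac{\sinh\theta}{2\sinh(\ell\theta)}\begin{pmatrix}\cosh(\ell\theta)&-1\\-1&\cosh(\ell\theta)\end{pmatrix}.$$
Thus $\rho_1=1/\cosh(\ell\theta)$ and $z_1=\varphi(t)^\ell$. By (6), $\delta(N_\ell+tI)=\psi(t)$, and so $\Delta(N_\ell)=\ell\kappa_\ell$. ∎

**Remark 3.4.** For $\ell=1$ there is no overlap, and the first bound reads $\mathfrak E(A_X)+\mathfrak E(A_Z)-\mathfrak E(A)\le2\log2\,\|A_{XZ}\|_1$. This case is known. It is the trace-norm bound of Briët and Harremoës [14] for the Jensen–Shannon divergence, applied to $A$ and the matrix obtained by changing the sign of its off-diagonal blocks.

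**Remark 3.5.** Inequality (9) is sharp for each $t$, so it also gives best constants for other trace functions. For $0<\alpha<1$, the power $x^\alpha$ is a positive multiple of $\int_0^\infty\log(1+x/t)\,t^{\alpha-1}dt$. Let $\Delta_\alpha$ be the defect (2) with $\operatorname{tr}A^\alpha$ in place of $\mathfrak E(A)$. Integrating (9) against $t^{\alpha-1}$ gives
$$\Delta_\alpha(A)\le\frac{\Delta_\alpha(N_\ell)}{\ell}\sum_{k,j}(2q_{kj})^\alpha,$$
again with equality for $N_\ell$.

## 4. Computing the Entropy from Blocks

Let $A$ have a layering $I_0,\dots,I_{J\ell}$. The required number of layers can be reached by appending zero rows and columns. Define
$$Y_j=\bigcup_{(j-1)\ell<k<j\ell}I_k\quad(1\le j\le J),\qquad V_j=Y_j\cup I_{j\ell}\cup Y_{j+1}\quad(0\le j\le J),$$
where $Y_0=Y_{J+1}=\emptyset$. Each $V_j$ has at most $2\ell-1$ layers, and $V_{j-1}\cap V_j=Y_j$. Apart from the placement of the blocks, the sum in the first step below is the splitting of [3].

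**Algorithm 4.1.** *Let $A$ be positive semidefinite and layered as above.*

1. *Compute the eigenvalues of the blocks $A_{V_j}$ and $A_{Y_j}$, and form*
$$\widetilde{\mathfrak E}(A)=\sum_{j=0}^J\mathfrak E(A_{V_j})-\sum_{j=1}^J\mathfrak E(A_{Y_j}). \tag{10}$$
2. *Compute $\tau=2\kappa_\ell\sum_{k=1}^{J\ell}w_{k-1}w_k\|A_{k-1,k}\|_1$.*
3. *Return the value $\widetilde{\mathfrak E}(A)-\tau/2$ and the tolerance $\tau/2$.*

**Theorem 4.2.** *For every Hermitian, positive semidefinite $A$ with layering $I_0,\dots,I_{J\ell}$,*
$$0\le\widetilde{\mathfrak E}(A)-\mathfrak E(A)\le\tau\le\kappa_\ell\operatorname{tr}A.$$
*In particular, the error of Algorithm 4.1 is at most $\tau/2\le\frac12\kappa_\ell\operatorname{tr}A\le(\log2)\,\ell^{-3}\operatorname{tr}A$. For $A=N_\ell$ we have $\widetilde{\mathfrak E}(A)-\mathfrak E(A)=\tau$.*

*Proof.* Let $U_j=V_0\cup\dots\cup V_j$, so that $U_{j-1}\cap V_j=Y_j$. By telescoping,
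$$\widetilde{\mathfrak E}(A)-\mathfrak E(A)=\sum_{j=1}^J\Big[\mathfrak E(A_{U_{j-1}})+\mathfrak E(A_{V_j})-\mathfrak E(A_{Y_j})-\mathfrak E(A_{U_j})\Big].$$
The $j$th bracket is the defect of $A_{U_j}$ with overlap $Y_j$. Apply Theorem 3.3 to it, with the layers $I_{(j-1)\ell},\dots,I_{j\ell}$, and sum over $j$. Every block $A_{k-1,k}$ occurs once. In the trace bounds, a layer $I_{j\ell}$ occurs at most twice, with weight $\frac12$, and every other layer occurs once, with weight $1$. The last assertion is the equality case of Theorem 3.3, with $J=1$. ∎

**Remark 4.3.** For half-bandwidth $b$ and $m\ge\ell b$, there are $O(m/(\ell b))$ independent band eigenvalue problems of order less than $2\ell b$. With standard band reduction they cost $O(m\ell b^2)$ operations in total. A tolerance of $\varepsilon\operatorname{tr}A$ is reached with $\ell=O(\varepsilon^{-1/3})$. We make no claim of optimal running time: methods that solve shifted systems with the whole matrix may be preferable at high accuracy.

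One might hope to do much better by extracting other information than the entropy from each block. The next result rules this out. By a density matrix we mean a positive semidefinite matrix of trace one.

**Theorem 4.4.** *Let $b,\ell\ge1$, and let $\mathcal V$ be a family of subsets of $\{1,\dots,m\}$. Suppose that, for some $1\le i\le m-\ell b$, no member of $\mathcal V$ contains both $i$ and $i+\ell b$. Then, for arbitrary real-valued functions $g_V$, there is a real density matrix $A$ of half-bandwidth at most $b$ such that*
$$\Big|\mathfrak E(A)-\sum_{V\in\mathcal V}g_V(A_V)\Big|\ge\frac{\ell}{\ell+1}\cdot\frac{\kappa_\ell}4.$$

*Proof.* Place $N_\ell/(\ell+1)$ on the indices $i,i+b,\dots,i+\ell b$, and set all other entries to zero. For $\mu,\nu\in\{0,1\}$, multiply the off-diagonal entries in row and column $i$ by $\mu$, and those in row and column $i+\ell b$ by $\nu$. Call the result $A^{\mu\nu}$. Each of these four matrices is a direct sum of principal submatrices of $A^{11}$ and has the same diagonal. Hence each is a density matrix.

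For every $V\in\mathcal V$, the block $A^{\mu\nu}_V$ is independent of $\mu$ or independent of $\nu$. Therefore
$$g_V(A_V^{10})+g_V(A_V^{01})-g_V(A_V^{00})-g_V(A_V^{11})=0.$$
On the other hand, the entropy is additive on direct sums, so
$$\mathfrak E(A^{10})+\mathfrak E(A^{01})-\mathfrak E(A^{00})-\mathfrak E(A^{11})=\Delta\Big(\frac{N_\ell}{\ell+1}\Big)=\frac{\ell\kappa_\ell}{\ell+1}.$$
One of the four errors is at least a quarter of this number in modulus. ∎

For layers of size $b$ and $m>\ell b$, the family $\{V_j\}$ satisfies the hypothesis with $i=1$. Thus no sum of functions of these blocks improves on the worst-case error of Algorithm 4.1 by more than a factor $2(1+1/\ell)$. If all short diagonal blocks are allowed, we still obtain the exact order.

**Corollary 4.5.** *Let $L\ge b$ and $m\ge L+b$. Consider all rules $\sum_Vg_V(A_V)$ in which each $V$ consists of at most $L$ consecutive indices. Their optimal worst-case error, over $m\times m$ density matrices of half-bandwidth at most $b$, lies between two positive absolute multiples of $(b/L)^3$.*

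*Proof.* For the lower bound, use Theorem 4.4 with $\ell=\lceil L/b\rceil$. For the upper bound, take $\ell=\lfloor(L/b+1)/2\rfloor$. The rule $\widetilde{\mathfrak E}(A)-\frac12\kappa_\ell$ then has the required form, and its error is at most $\frac12\kappa_\ell$ by Theorem 4.2. ∎

**Remark 4.6.** The cubic rate cannot be obtained by replacing $\mathcal L$ with a fixed polynomial $p$ of degree at most $n$, where $n\ge1$. The quadratic order of best approximation is classical, and the lower bound has a short proof. Let $\varepsilon=\max_{[0,\gamma]}|\mathcal L-p|$. Since $\mathcal L(2x)-2\mathcal L(x)=2x\log2$, the polynomial $p(2x)-2p(x)-2x\log2$ is bounded by $3\varepsilon$ on $[0,\gamma/2]$. Its derivative at $0$ is $-2\log2$, so Markov's inequality gives $2\log2\le12n^2\varepsilon/\gamma$. Hence $-\operatorname{tr}p(A)$ misses $\mathfrak E(A)$ by at least $m\gamma\log2/(6n^2)$ for some $A=xI$ with $0\le x\le\gamma$.

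Since Theorem 4.2 does not restrict the sizes of the layers, it can be applied repeatedly to matrices that are not banded. The graph of $A$ joins distinct indices whose matrix entry is nonzero.

**Corollary 4.7.** *Let $A$ be Hermitian and positive semidefinite.*

*(a) Suppose that the indices are points of $\mathbb Z^d$, and that entries vanish between points at maximum-norm distance greater than $b$. Then $\mathfrak E(A)$ is within $\frac12(3^d-1)\kappa_\ell\operatorname{tr}A$ of an explicit signed sum of entropies $\mathfrak E(A_V)$, where each $V$ lies in a box with side $(2\ell-1)b$.*

*(b) Suppose that the graph of $A$ is planar. Then $\mathfrak E(A)$ is within $13\kappa_\ell\operatorname{tr}A$ of an explicit signed sum of entropies $\mathfrak E(A_V)$, where any two points of $V$ are at distance $O(\ell)$ in that graph.*

*Proof.* Every index occurs in at most three blocks of (10), so the traces of these blocks add up to at most $3\operatorname{tr}A$. Apply (10) to each block again, with a new layering, for $r$ rounds in all. By Theorem 4.2, the total error is at most $(1+3+\dots+3^{r-1})\kappa_\ell\operatorname{tr}A$.

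For (a), take $r=d$, and in each round use slabs of thickness $b$ in a new coordinate direction.

For (b), take $r=3$. Before and after each round, split the blocks into connected components, which causes no error. Use the levels of a breadth-first search as layers. We now invoke the theorem of Klein, Plotkin and Rao [15]. Start with a connected planar graph, and pass three times to a component of the subgraph induced by at most $h$ consecutive breadth-first levels of the current graph. The theorem states that any two remaining vertices are at distance $O(h)$ in the original graph. Here $h=2\ell-1$. ∎

## 5. Examples

We revisit the two matrices of [1], and then give a many-body application.

### 5.1 The Stiffness Matrix

Let $A$ be the tridiagonal matrix of order $m=n-1$ with diagonal entries $2$ and off-diagonal entries $-1$. Its eigenvalues are $2+2\cos(i\pi/n)$ for $0<i<n$. On $[0,4]$, the expansion of [1] reads
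$$\mathcal L(2+2\cos\theta)=2+3\cos\theta+4\sum_{k\ge2}a_k\cos k\theta.$$
Sum this over $\theta=i\pi/n$, $0\le i<2n$, as in the ring calculation of [6]. Only frequencies divisible by $2n$ remain, and we obtain
$$\mathfrak E(A)=-2n+4\log2-r(n),\qquad r(n)=\sum_{p\ge1}\frac2{p(4p^2n^2-1)}.$$
For $m=10$ this gives $-19.232$, in agreement with [1].

Let $n=J\ell$ and $I_k=\{k\}$, with zero rows and columns in the layers $0$ and $n$. Then
$$\widetilde{\mathfrak E}(A)-\mathfrak E(A)=(J-2)\,r(\ell)-(J-1)\,r(2\ell)+r(J\ell).$$
Table 1 evaluates this formula. Since $r(n)\sim\zeta(3)/(2n^2)$, the ratio of the error to $\kappa_\ell\operatorname{tr}A$ tends to $3/14$ as $J,\ell\to\infty$.

| $\ell$ | block order | $\widetilde{\mathfrak E}(A)-\mathfrak E(A)$ | $\kappa_\ell\operatorname{tr}A$ |
|---|---|---|---|
| 5 | 9 | 18.2 | 84.9 |
| 10 | 19 | 2.25 | 10.5 |
| 20 | 39 | 0.279 | 1.32 |
| 40 | 79 | 0.0346 | 0.164 |

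*Table 1. The stiffness matrix of order $m=4999$, for which $\mathfrak E(A)\approx-9997.227$.*

### 5.2 The Two-Photon Density Matrix

The quantum optics example in [1] has $m=0.72\cdot10^8$ and $b=18$. The tolerance reported there is $0.128$, at a stated probability of $0.95$. If the stored band matrix is positive semidefinite, as is also assumed in [1], then Theorem 4.2 gives the deterministic guarantees in Table 2. They hold for every density matrix with 37 diagonals. We have not repeated the computation of [1], and the bounds do not include the errors of discretization and of truncation to a band.

| $\ell$ | block order | error of Algorithm 4.1 at most |
|---|---|---|
| 2 | 54 | $7.0\cdot10^{-2}$ |
| 10 | 342 | $5.3\cdot10^{-4}$ |
| 25 | 882 | $3.4\cdot10^{-5}$ |

*Table 2. The bound $\kappa_\ell/2$ for density matrices of half-bandwidth 18.*

### 5.3 Fermionic Gaussian States

Consider a fermionic Gaussian state on a finite chain, with Majorana covariance matrix $\Gamma$. The matrix $A=\frac12(I+\mathrm i\Gamma)$ is Hermitian and positive semidefinite. The many-body entropy of a region $V$ is $\mathfrak E(A_V)$, and $\operatorname{tr}A_V$ is the number of modes in $V$; see [8, Section II.E]. Hence the conditional mutual information $I(X:Z\,|\,Y)$ equals $\Delta(A)$.

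**Corollary 5.1.** *Consider Gaussian states of a chain with $b$ modes per site, whose covariances vanish between sites at distance two or more. Let $X,Y,Z$ be consecutive intervals, where $X$ and $Z$ are nonempty and $Y$ has $\ell-1$ sites. Over all such states,*
$$\max I(X:Z\,|\,Y)=b\,\ell\kappa_\ell=4b\sum_{p\text{ odd}}\frac1{p(4p^2\ell^2-1)}.$$
*As $\ell\to\infty$, this is asymptotic to $7\zeta(3)\,b/(8\ell^2)$.*

*Proof.* Restrict the state to $X\cup Y\cup Z$. The sites form a layering with $\operatorname{tr}A_{kk}=b$, so (8) gives the upper bound.

For equality, let $C=\frac12N_\ell$. Conjugation by $\operatorname{diag}((-1)^k)$ turns $C$ into $I-C$. Thus both are positive semidefinite, and $C$ is the correlation matrix of a number-conserving Gaussian state. The entropy of a region $V$ in this state is $\mathfrak E(C_V)+\mathfrak E((I-C)_V)=2\,\mathfrak E(C_V)$. Its conditional mutual information is therefore $2\Delta(C)=\ell\kappa_\ell$. Place $b$ independent copies on $Y$ and its two neighbouring sites, and the vacuum elsewhere. ∎

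By grouping sites, the upper bound applies to any covariance matrix of finite range. The inverse-square decay found in the example of [6] is thus the slowest possible in this class. Compared with the first-order bound of [8], we assume finite range rather than exponential decay, but the outer regions may be arbitrarily long.

## 6. Conclusions

We have determined the best constant in a reverse strong subadditivity inequality for positive semidefinite block tridiagonal matrices. It is a sum of Chebyshev coefficients of $x\log x$, and it is attained by a stiffness matrix with free ends. For band density matrices, this has two consequences:

* Diagonal blocks of order $L\ge b$ give a certified enclosure of the entropy, of width $O((b/L)^3)$, with no information on the spectrum.
* For matrices of order at least $L+b$, no additive rule on such blocks achieves a better order.

Two questions remain open. The first is the exact error of the best additive rule on the blocks $V_j$, which we have located between $\frac{\ell}{\ell+1}\kappa_\ell/4$ and $\kappa_\ell/2$. The second is whether Corollary 4.7 extends to all positive semidefinite matrices whose graphs have bounded degree. For expanders, a bounded number of layerings does not produce small blocks, so a different argument would be needed.
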